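# Reinforcement Learning Adapts to Every Invariance, Exact or Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for symmetry-aware reinforcement learning (RL) usually assume that the symmetry group is given and holds exactly. We remove both assumptions. We study episodic problems with $d$-dimensional states, finitely many actions, and $\nu$-smooth rewards and transition densities. A single algorithm, told nothing about the identity, size or accuracy of any symmetry, has regret
$$\tilde O\Big(\inf_G\{\Phi_G(T)+\eta_G T\}\Big)$$
for any fixed horizon. The infimum runs over all compact groups that act orthogonally on states and permute actions. Here $\Phi_G(T)$ is the rate for a known, exact symmetry $G$, and $\eta_G$ measures how badly the environment violates $G$. Under a mild condition on $G$, a matching lower bound holds even for learners that are told $G$ and $\eta_G$. The dependence on the horizon can be made polynomial at the cost of an arbitrarily small power of $T$. The main tool is a test that detects a harmful symmetry assumption from far fewer samples than are needed to learn the environment without it.

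## 1 INTRODUCTION

Symmetry lets an agent reuse experience: a transition observed in one configuration also describes its rotated or relabelled copies. Cioba et al. (2025) quantify this benefit for kernel-based RL when a finite group is supplied in advance and holds exactly. They leave partial and approximate symmetries to future work.

In applications, we rarely know which symmetries a system has or how accurately they hold. A wrong guess is especially dangerous in RL. An agent that assumes too much symmetry explores too little, so it may never collect the data that would expose its mistake. An agent that explores enough to learn an asymmetric environment has already paid the asymmetric regret. For general model classes this conflict cannot be resolved (Marinov and Zimmert, 2021).

Can an agent obtain the full benefit of whatever symmetry is present, without knowing whether there is any? We show that it can.

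**Contributions:**

1. We give one algorithm that competes with every compact symmetry group at once (Theorem 1). For an exact symmetry whose generic orbits have codimension $q$, its regret is $\tilde O(T^{(\nu+q)/(2\nu+q)})$. For a finite group, the leading term improves by the factor $|G|^{-\nu/(2\nu+d)}$. A violation of size $\eta$ adds $\tilde O(\eta T)$, and the rate is never worse than the rate without symmetry.
2. We prove a matching lower bound for learners that know the group and the size of the violation (Theorem 2). This determines the minimax regret under approximate symmetry up to logarithms, and shows that this prior knowledge is worth at most logarithmic factors.
3. We develop two tools. The first is a test for Bellman residuals that works even with fewer samples than unknown parameters (Proposition 1). The second is an exploration procedure that covers events of probability close to $1/T$ using only a very coarse model (Proposition 2).

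## 2 RELATED WORK

**Regret Bounds in Nonparametric RL.** Yang et al. (2020) analyze optimistic value iteration with kernels, and Vakili (2024) asks for the optimal rate in that model. Maran et al. (2024) obtain sublinear regret for smooth problems. Hu and Simchi-Levi (2026) determine the minimax rate over Sobolev balls. These works do not use symmetry.

**Learning with Invariances.** The gain from a known group is studied by Tahmasebi and Jegelka (2023) for regression and by Brown et al. (2024) for kernel bandits. The closest precedents for unknown groups concern passive data. Christie and Aston (2024) adapt to an unknown group in nonparametric regression. Soleymani et al. (2026) discover finite groups in polynomial time, and Tahmasebi and Weber (2026) treat noiseless system identification. In these problems the learner does not have to choose how much to explore. For linear bandits, Tran et al. (2024) show that a hidden permutation symmetry gives no advantage without further assumptions.

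**RL with Symmetry.** Cioba et al. (2025) use an invariant kernel in the algorithm of Yang et al. Their bound for Matérn kernels on a $d$-dimensional domain is sublinear only if $2\nu>d(d+1)$. Their model also makes the next-state law identical at all points of an orbit, whereas we let the next state transform with the current one. Mazouz et al. (2026) give sample complexity bounds for tabular and Lipschitz problems with a known, exact group.

**Model Selection.** It is classical that testing can be cheaper than estimation (Ingster and Suslina, 2003; Kong and Valiant, 2018). Foster et al. (2019) use this fact for model selection in linear contextual bandits, with regret of order $T^{2/3}$. We build on that idea and reach the rate of the best model. We also borrow the induction on estimated gaps from Agarwal et al. (2014) and Simchi-Levi and Xu (2022), and the use of known and unknown cells from Brafman and Tennenholtz (2002). Mapping inputs to a canonical pose is a standard device (Kaba et al., 2023).

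## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Episodic Markov Decision Processes

We consider a Markov decision process (MDP) with horizon $H$. The state space $\mathcal S$ is the unit ball of $\mathbb R^d$, with uniform probability measure $\mu$. The action set $\mathcal A$ has $K\ge2$ elements, and $\mathcal Z=\mathcal S\times\mathcal A$.

Initial states are drawn independently from a fixed, unknown distribution. At step $h$, the pair $z=(s,a)$ produces a reward $R\in[0,1]$ with mean $r_h(z)$ and a next state with $\mu$-density $p_h(\cdot\mid z)$. The Bellman backup is
$$\mathcal B_hV(z)=r_h(z)+\int V(s')\,p_h(s'\mid z)\,d\mu(s').$$
Let $V^\pi$ be the expected return of a policy $\pi$, and let $V^\star=\max_\pi V^\pi$. The regret over $T\ge3$ episodes is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(V^\star-V^{\pi_t}\big).$$

### 3.2 Symmetric RL

The group $\Gamma=O(d)\times\mathrm{Sym}(\mathcal A)$ acts by $g(s,a)=(gs,ga)$. By a *group* we always mean a closed subgroup $G$ of $\Gamma$. An MDP is *$G$-symmetric* if, for all $g\in G$ and all $h,z,s'$,
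$$r_h(gz)=r_h(z),\qquad p_h(gs'\mid gz)=p_h(s'\mid z).$$

If $G$ is infinite, let $q$ be $d$ minus the largest dimension of an orbit in $\mathcal S$. If $G$ is finite, let $|G|$ be the number of distinct maps that it induces on $\mathcal S$. Given a smoothness $\nu>0$, define the following.

| | Effective size $m_G(\delta)$ | Benchmark $\Phi_G(T)$ |
|---|---|---|
| $G$ infinite | $\delta^{-q}$ | $T^{\frac{\nu+q}{2\nu+q}}$ |
| $G$ finite | $\delta^{-d}/\lvert G\rvert+\delta^{1-d}$ | $\lvert G\rvert^{-\frac{\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}+T^{\frac{\nu+d-1}{2\nu+d-1}}$ |

### 3.3 Main Technical Assumptions

Fix $L\ge1$ and put $\alpha=\min\{\nu,1/2\}$. Call a function on $\mathbb R^d$ *smooth* if:

- it is bounded by $L$ and is $\alpha$-Hölder with constant $L$;
- on every ball of radius $r$, it is within $Lr^\nu$ of a polynomial of degree at most $\nu$.

**Assumption 1.** For all $h,a,s'$, the functions $r_h(\cdot,a)$ and $p_h(s'\mid\cdot,a)$ are restrictions of smooth functions, jointly measurable in $s'$. The initial distribution has density at most $L$.

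For a suitable $L$, this covers Hölder balls of order $\nu$ and balls in the Matérn-$\nu$ reproducing kernel Hilbert space. It requires no smoothness in $s'$, no lower bound on densities and no symmetry.

The *defect* of a group $G$ is
$$\eta_G=\inf_{(r^\circ,p^\circ)}\ \sup_{\pi,h}\Big(\mathbb E^\pi\Big[\big(|r_h-r_h^\circ|(z_h)+\|(p_h-p_h^\circ)(\cdot\mid z_h)\|_{L^1(\mu)}\big)^2\Big]\Big)^{1/2}.$$
The infimum is over $G$-symmetric MDPs satisfying Assumption 1, and the expectation is in the true MDP. This covers small violations everywhere. It also covers partial symmetry: if the MDP differs from such a symmetric one only on a region visited with probability at most $u$, then $\eta_G\le3\sqrt u$.

**Conventions.** We write $x\lesssim y$ if $x\le C(HK\log T)^Cy$, where $C$ depends only on $d,\nu,L$, and on the parameter $c$ when Proposition 2(b) is used. It never depends on $G$. *High probability* means probability at least $1-(HT)^{-3}$. In the algorithm and its analysis we divide rewards by $H$, so that returns lie in $[0,1]$.

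### 3.4 The Algorithm

The algorithm keeps estimates $Q_h$, with $V_h=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$. It calls three subroutines, defined in Section 4, each of which uses fresh episodes:

- **Cover** finds an exploratory policy that uses only prescribed actions.
- **Fit** estimates a Bellman backup.
- **Check** measures the evidence against such an estimate.

> **Algorithm 1.** Start with $Q\equiv0$. Run phases $n=1,2,4,\dots$ until $T$ episodes have been played. At the start of phase $n$, let $\varepsilon$ be the least power of two with $\varepsilon\ge n^{-1/2}$.
>
> 1. For each $\Delta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$, allow the actions with $V_h(s)-Q_h(s,a)\le\Delta$. Run Cover with size $n_\Delta=n\varepsilon/\Delta$ to obtain a policy $\rho_\Delta$.
> 2. Let $\rho$ be the mixture of the $\rho_\Delta$ with weights proportional to $1/\Delta$. For $h=H,\dots,1$, let $Q_h'$ be the output of Fit for $\mathcal B_hV'_{h+1}$, with policy $\rho$ and size $n$.
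> 3. For each $h$ and $\Delta$, let $\hat\tau_{h,\Delta}$ be the output of Check for $(Q'_h,V'_{h+1})$, with policy $\rho_\Delta$ and size $n_\Delta$.
> 4. If $\hat\tau_{h,\Delta}^2\le\varepsilon\Delta$ for all $h$ and $\Delta$, set $Q=Q'$ and end the phase. Otherwise double $\varepsilon$ and return to step 1.

Check always returns a number in $[0,1]$, so a phase ends at the latest when $\varepsilon=1$.

## 4 THEORETICAL ANALYSIS

### 4.1 Covering the Set of Groups

For each group $G$, fix a point $x_G$ whose orbit has maximal dimension. If $G$ is finite, choose it so that its orbit has $|G|$ points. Every orbit in $\mathcal S$ meets the convex set
$$F_G=\{y\in\mathcal S:\langle y,x_G\rangle\ge\langle gy,x_G\rangle\text{ for all }g\in G\}.$$

Partition $[-1,1]^d$ into $2^{jd}$ congruent *level-$j$ cubes*, and let $m_j(G)$ be the number that meet $F_G$. Put $\bar J=\lceil(\log_2T)/(2\nu)\rceil$ and $\xi=T^{-1/\alpha}$. The distance between two elements of $\Gamma$ is the operator-norm distance of their matrices, plus one if their permutations differ.

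**Lemma 1.**

(a) For every group $G$ and every $j$, we have $m_j(G)\lesssim m_G(2^{-j})$.

(b) There is a family $\mathcal G$ of groups, with $\log|\mathcal G|\lesssim1$, such that every group $G$ is within Hausdorff distance $\xi/T$ of some $G'\in\mathcal G$ with $m_j(G')=m_j(G)$ for all $j\le\bar J$.

See Appendix A for the proof.

### 4.2 Estimating and Checking a Backup

Partition $\mathbb R^d$ into cubes of side $\xi$, called *pixels*. Let $[s]\in\mathcal S$ be a fixed representative of the pixel containing $s$.

A *chart* is a pair $(G',J)$ with $G'\in\mathcal G$ and $0\le J\le\bar J$. Given a chart, let $\kappa(s)\in G'$ maximize $\langle g[s],x_{G'}\rangle$, with one choice per pixel. The *canonical pose* of $z=(s,a)$ is
$$\bar z=(\bar s,\bar a)=\big(\kappa(s)[s],\ \kappa(s)a\big),\qquad \bar s\in F_{G'}.$$
A *level-$j$ cell* is the set of all $z$ with a given $\bar a$ and with $\bar s$ in a given level-$j$ cube. Let $\phi_j(z)$ list the monomials of degree at most $\nu$ in $\bar s$, in coordinates that map this cube onto $[-1,1]^d$. Scale $\phi_j$ by a constant so that $|\phi_j|\le1$.

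Fix a step $h$, a policy $\rho$, and a function $V:\mathcal S\to[0,(H-h)/H]$ that is constant on pixels. We also write $\rho$ for the law of $z_h$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2(\rho)$. A *sample* consists of $n$ independent transitions $(z_i,R_i,s_i')$ at step $h$.

**The estimator of a chart.** Given $z$, let $\lambda_i(z)$ be the weights of least Euclidean norm that are supported on sample points in the level-$J$ cell of $z$ and satisfy $\sum_i\lambda_i(z)\phi_J(z_i)=\phi_J(z)$. Put $\ell(z)=\sum_i\lambda_i(z)^2$, with $\ell(z)=\infty$ if no such weights exist. The *unresolved set* is $U=\{\ell>1\}$. Set $\hat f=0$ on $U$, and elsewhere set
$$\hat f(z)=\sum_i\lambda_i(z)\Big[R_i+V\big(\kappa(s)^{-1}\kappa(s_i)s_i'\big)\Big].$$
Each observed next state is moved into the frame of the query, so $V$ need not be invariant.

**Fit.** Compute $\hat f$ for every chart on each of $\lceil4\log_2(HT)\rceil+1$ samples, and clip it to $[0,(H-h+1)/H]$. Return the candidate with the least squared error in predicting $R+V(s')$ on one more sample. The output is constant on pixels.

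**Check.** The input also includes an estimate $f:\mathcal Z\to[0,1]$. Write $X_i=R_i+V(s_i')-f(z_i)$. Draw three samples, and do the following for every chart.

1. Compute $\hat f$ and $U$ from the first sample.
2. For each $j\le J$, define the Hilbert-space valued feature
$$\psi_j(z)=2^{-1/2}\,\phi_j(z)\otimes\big(1,\ V\circ\kappa(s)^{-1}\big),$$
whose second factor lies in $\mathbb R\oplus L^2(\mu)$. Split the level-$j$ cells into at most $2Km_j(G')$ pieces whose sets of states have $\mu$-measure at most $1/m_j(G')$. Call the intersections of these pieces with $U$ *blocks*. For a block $I$, let $\hat M_I$ be the average of $X_i\psi_j(z_i)$ over the second-sample points in $I$, or zero if there are none. Put $w_j(z)=\langle\psi_j(z),\hat M_I\rangle$ for $z\in I$, and $w_j=0$ off $U$.
3. For each *witness* $w\in\{(\hat f-f)1_{U^c},\ f1_U,\ w_0,\dots,w_J\}$, compute on the third sample
$$\frac{|\sum_iw(z_i)X_i|}{\sqrt{n\sum_iw(z_i)^2}}\qquad(0/0=0).\tag{1}$$

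Repeat this $\lceil4\log_2(HT)\rceil+1$ times, and return the largest value $\hat\tau$ of (1).

For the analysis, fix any group $G$ and any $\delta=2^{-J}$ with $J\le\bar J$. Neither is known to the algorithm. Put
$$\beta=\delta^\nu+\eta_G+1/T,\qquad N=m_G(\delta).$$

**Lemma 2.** With high probability, the output $f$ of Fit satisfies $\|\mathcal B_hV-f\|^2\lesssim\beta^2+N/n$.

**Proposition 1.** Let $e=\mathcal B_hV-f$ and $\tau=\hat\tau+n^{-1/2}$. With high probability,
$$\hat\tau^2\lesssim\|e\|^2+1/n\qquad\text{and}\qquad\|e\|^2\lesssim\beta^2+\tau^2+\tau\sqrt{N/n}.$$

The proofs are in Appendices B and C. The first inequality says that wrong charts cannot discredit a good estimate. The second can certify a squared error of order $\beta^2+\sqrt N/n$, although estimation achieves only $\beta^2+N/n$.

### 4.3 Exploration with a Coarse Model

Suppose a nonempty set of allowed actions is prescribed at each step and state. These sets need only be measurable. A policy is *allowed* if it uses only these actions. Given a size $n\le2T$, Cover must play at most $n$ episodes with allowed policies. It must return an allowed policy $\rho$ such that, with high probability,
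$$\mathbb E^\pi f(z_h)\lesssim\Lambda\big(\mathbb E^\rho f(z_h)+1/n\big)\tag{2}$$
for all allowed $\pi$, all $h$ and all measurable $f:\mathcal Z\to[0,1]$.

**Proposition 2.** Cover can be implemented (a) with $\Lambda=K^H$, and (b) with $\Lambda=T^c$, for any fixed $c>0$.

For (a), choose allowed actions uniformly. For (b), we learn to reach coarse goals with modest accuracy, and then chain a bounded number of random goals and random actions. Each link multiplies the uncovered probability by a small factor. See Appendix D.

### 4.4 Regret Bounds and Discussions

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies
$$\mathcal R(T)\ \lesssim\ \Lambda\,\inf_G\big\{\Phi_G(T)+\eta_GT\big\},$$
where the infimum is over all closed subgroups of $O(d)\times\mathrm{Sym}(\mathcal A)$ and $\Lambda$ is as in Proposition 2.

**Theorem 2.** Let $G$ be a group for which the stabilizer of some state fixes every action. Let $T$ be large enough in terms of $G,d,\nu$, and let $\eta\ge0$. For every algorithm, even one that knows $G$ and $\eta$, some MDP satisfying Assumption 1 has $\eta_G\le\eta$ and
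$$\mathcal R(T)\ge c_0\min\Big\{\Phi_G(T)+\eta T,\ T^{\frac{\nu+d}{2\nu+d}}\Big\}.$$
The constant $c_0>0$ depends on $d$ and $\nu$. It depends on $G$ only when $G$ is infinite.

The proofs are in Appendices E and F. The condition in Theorem 2 holds if $G$ acts freely on some state or does not move actions. Some condition is needed, since otherwise symmetry can make all actions equally good.

**Remarks.** The trivial group has zero defect, so Theorem 1 matches both terms of the minimum in Theorem 2. For fixed $H$ and $K$, Algorithm 1 with Cover (a) is therefore minimax optimal up to logarithms, simultaneously over all these classes. With Cover (b), its regret is polynomial in $H$ and $K$, and its exponent is within $c$ of optimal.

Adaptation rests on a cancellation. Suppose the algorithm accepts an exploration rate $\varepsilon$ that is far too small to learn the true model. Acceptance gives $\tau\lesssim\sqrt{\varepsilon\Delta}$ at gap level $\Delta$, so the last term of Proposition 1 is of order
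$$\sqrt{\varepsilon\Delta}\cdot\sqrt{\frac{N}{n\varepsilon/\Delta}}=\Delta\sqrt{\frac Nn}.$$
This does not depend on $\varepsilon$. It is the squared error that regression would have reached had we known $N$ and explored at the rate $\sqrt{N/n}$. A false symmetry can thus survive the test only when it costs no more than learning the true model would.

### 4.5 Limitations

The result is statistical. The algorithm enumerates a family of groups whose size we bound only quasi-polynomially in $T$, and we report no experiments. We have not optimized the powers of $H$ and $K$, and we do not obtain polynomial dependence on $H$ and polylogarithmic overhead in $T$ at the same time.

Our optimality claim concerns the Hölder-type class of Assumption 1 with noisy rewards. Sobolev balls are smaller and can admit faster rates (Hu and Simchi-Levi, 2026). Unlike Cioba et al., we require finitely many actions and random initial states.

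## 5 CONCLUSION

In smooth episodic RL with finitely many actions, one algorithm attains the minimax benefit of every orthogonal symmetry, exact or approximate, without being told anything about it. It relies on a simple model until a Bellman residual test objects, and that test needs no more exploration than the simple model already pays for. Natural next questions are a computationally efficient version and the price of adaptation with continuous actions.

## A Proof of Lemma 1

**(a)** Suppose $G$ is infinite and $y\in F_G$. The function $g\mapsto\langle gy,x_G\rangle$ is maximal at the identity. Differentiating gives $\langle y,Xx_G\rangle=0$ for every skew-symmetric $X$ in the Lie algebra of $G$. So $F_G$ lies in a linear subspace of dimension $q$, and meets $O(2^{jq})$ cubes.

Suppose $G$ is finite. The $|G|$ images of $F_G$ have disjoint interiors, so $\mu(F_G)\le1/|G|$. Since $F_G$ is a convex subset of the unit ball, Steiner's formula bounds the volume of its $r$-neighbourhood by $O(1/|G|+r)$ for $r\le2\sqrt d$. Take $r$ to be the diameter of a level-$j$ cube and divide by the volume of that cube.

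**(b)** We use the doubling argument of Erdős and Rényi (1965). The metric on $\Gamma$ is bi-invariant, and for $r\le1$ an $r$-separated set has at most $n_r=K!\,(3/r)^{d^2}$ points. Hence the closed $r$-ball $E_0$ around the identity of $G$ has Haar measure at least $1/n_r$.

For Haar-random $g$, the expected measure of the complement of $E\cup gE$ is the square of the measure of $E^c$. We can therefore choose $g_1,\dots,g_t$, with $t=\lceil2\log_2n_r\rceil$, such that the sets $E_i=E_{i-1}\cup g_iE_{i-1}$ satisfy
$$\mathrm{Haar}(E_t^c)\le(1-1/n_r)^{2^t}<1/n_r.$$
Every $r$-ball of $G$ then meets $E_t$. So the products $g_t^{b_t}\cdots g_1^{b_1}$, with $b\in\{0,1\}^t$, are $2r$-dense in $G$.

Rounding each $g_i$ to a fixed $(r/t)$-net of $\Gamma$ moves each product by at most $r$. Thus $G$ is within Hausdorff distance $3r$ of one of $(n_{r/t})^t$ fixed finite sets.

Take $r=\xi/(6T)$. Classify groups by this finite set and by the list $(m_j(G))_{j\le\bar J}$, and put one group from each nonempty class in $\mathcal G$. The logarithm of the number of classes is at most $t\log n_{r/t}+d(\bar J+1)^2\lesssim1$. ∎

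## B Proof of Lemma 2

In Appendices B and C we work with the chart $(G',J)$, where $G'$ approximates $G$ as in Lemma 1. We write $m_j=m_j(G')$ and drop the index $h$.

Choose a $G$-symmetric model $(r^\circ,p^\circ)$ that attains $\eta_G$ to within $1/T$, and let $\eta(z)$ be its pointwise discrepancy from the true model. Put $b(z)=\delta^\nu+\eta(z)+1/T$, so that $\|b\|\lesssim\beta$.

**Transport.** For $\gamma\in\Gamma$, define
$$f_\gamma(z)=r^\circ(z)+\int V(\gamma^{-1}s')\,p^\circ(s'\mid z)\,d\mu(s').$$
This function is smooth in the state, with constant $2L$. We claim that, for all $\gamma$ and $z$,
$$\Big|\mathbb E\big[R+V(\gamma^{-1}\kappa(s)s')\,\big|\,z\big]-f_\gamma(\bar z)\Big|\lesssim b(z).\tag{3}$$

Replacing the true model by the symmetric one costs $\eta(z)$. Next choose $g\in G$ within $\xi/T$ of $\kappa(s)$. The two elements permute actions identically. Replacing $\kappa(s)$ by $g$ changes the integrand only if $\gamma^{-1}gs'$ is within $\xi/T$ of a pixel boundary, which has probability $\lesssim1/T$.

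By symmetry and a change of variables, the expectation is now $f_\gamma(gz)$. Finally, $|f_\gamma(gz)-f_\gamma(\bar z)|\lesssim\xi^\alpha=1/T$. This proves (3). Taking $\gamma=\kappa(s)$ gives
$$|\mathcal BV(z)-f_{\kappa(s)}(\bar z)|\lesssim b(z).\tag{4}$$

**Bias and noise.** Off $U$, write $\hat f=\mathcal BV+\chi+\zeta$, where $\mathcal BV+\chi$ is the conditional mean given $z_1,\dots,z_n$. Set $\chi=\zeta=0$ on $U$. We show that, for every fixed $e\in L^2(\rho)$,
$$\mathbb E\|\chi\|^2\lesssim\beta^2,\qquad\mathbb E\|\zeta\|^2+\mathbb E\rho(U)\lesssim N/n,\qquad\mathbb E\langle e,\zeta\rangle_\rho^2\lesssim\|e\|^2/n.\tag{5}$$

Treat the query as an extra point $z_{n+1}\sim\rho$. Among the $n+1$ points, the leverage scores of those in a level-$J$ cell $I$ sum to at most $D=\dim\phi_J$. The leverage score of the query is $\ell/(1+\ell)\ge\frac12\min\{1,\ell\}$. By exchangeability, every nonnegative symmetric function $Y$ of the $n+1$ points satisfies
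$$\mathbb E\big[Y\min\{1,\ell(z_{n+1})\}\,1_I(z_{n+1})\big]\le\frac{2D\,\mathbb EY}{n+1}.\tag{6}$$

Put $\ell_I=\int_I\min\{1,\ell\}\,d\rho$. Taking $Y=1$ gives $\mathbb E\ell_I\le2D/n$. There are $\lesssim N$ cells, and the conditional variance of $\zeta(z)$ is at most $\min\{1,\ell(z)\}$. This proves the second bound in (5).

Given the points $z_i$, the variable $\langle e,\zeta\rangle_\rho$ is a sum of independent centred terms. By Cauchy–Schwarz within each cell, its conditional variance is at most
$$\sum_i\Big(\int_{U^c}|e\lambda_i|\,d\rho\Big)^2\le\sum_I\|e1_I\|^2\,\ell_I.$$
This proves the third bound.

The weights reproduce polynomials, and $f_{\kappa(s)}$ is within $O(\delta^\nu)$ of a polynomial on each level-$J$ cube. So (3) and (4) give, for $z\in I\setminus U$,
$$\chi(z)^2\lesssim b(z)^2+\ell(z)\sum_{i:z_i\in I}b(z_i)^2.$$
Apply (6) with $Y=\sum_{i\le n+1}b(z_i)^21_I(z_i)$ and sum over $I$. This gives $\mathbb E\|\chi\|^2\lesssim\|b\|^2$ and completes the proof of (5).

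**Selection.** By (5), $\mathbb E\|\hat f-\mathcal BV\|^2\lesssim\beta^2+N/n$, and clipping cannot increase this error. By Markov's inequality and independent repetition, some candidate achieves this bound except with probability $(HT)^{-4}/2$.

The excess squared loss of a candidate $f$ is bounded, has mean $\|f-\mathcal BV\|^2$, and has variance at most four times its mean. Bernstein's inequality and a union bound therefore show that the selected candidate has squared error $\lesssim$ that of the best candidate plus $1/n$. Here we used $\log|\mathcal G|\lesssim1$. ∎

## C Proof of Proposition 1

**First inequality.** Condition on the first two samples and on the points $z_i$ of the third. The variables $X_i-e(z_i)$ are independent, bounded and centred. By Cauchy–Schwarz, Hoeffding's inequality and a union bound, every statistic (1) is
$$\lesssim\Big(\frac1n\sum_ie(z_i)^2\Big)^{1/2}+n^{-1/2}.$$
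Bernstein's inequality gives $n^{-1}\sum_ie(z_i)^2\lesssim\|e\|^2+1/n$. Both bounds hold for all repetitions except with probability $(HT)^{-4}$.

**Second inequality.** Put $x=\tau\sqrt{N/n}$. Since $|e|\le1$, the claim is trivial when $x>1$, so we only need to derive it when $x\le1$.

Below we apply Markov's and Chebyshev's inequalities $O(J+1)$ times to a single repetition. After enlarging the hidden logarithmic factors, all the resulting bounds hold together with probability at least $1/2$. They therefore hold in some repetition except with probability $(HT)^{-4}/2$. We work in that repetition.

For each witness $w$ of our chart, the third sample satisfies
$$\Big|\frac1n\sum_iw(z_i)X_i-\langle e,w\rangle_\rho\Big|\lesssim\frac{\|w\|}{\sqrt n},\qquad\frac1n\sum_iw(z_i)^2\lesssim\|w\|^2.$$
Since (1) is at most $\hat\tau$, it follows that
$$|\langle e,w\rangle_\rho|\lesssim\tau\|w\|.\tag{7}$$

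*Step 1: the resolved set.* The first witness equals $e1_{U^c}+\chi+\zeta$. By (5) and (7),
$$\|e1_{U^c}\|^2\lesssim(\tau+\beta)\|e\|+\tau\beta+x.\tag{8}$$

*Step 2: reduction to block moments.* On the unresolved set,
$$\|e1_U\|^2=\langle e,1_U\mathcal BV\rangle_\rho-\langle e,f1_U\rangle_\rho.$$
By (5) and (7), the last term is $\lesssim\tau\sqrt{\rho(U)}\lesssim x$ in absolute value.

Let $\Pi_j$ be the Lebesgue $L^2$ projection onto polynomials of degree at most $\nu$ on each level-$j$ cube, and let $\Pi_{-1}=0$. These projections are uniformly bounded in the supremum norm. For a smooth function $g$, both $g-\Pi_jg$ and $\Pi_jg-\Pi_{j-1}g$ are therefore $O(2^{-j\nu})$. The latter is a polynomial on each level-$j$ cube, so its coefficients in the rescaled coordinates are also $O(2^{-j\nu})$.

Apply this to $r^\circ(\cdot,\bar a)$ and to each $p^\circ(s'\mid\cdot,\bar a)$. Together with (4), it gives
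$$\Big|\mathcal BV(z)-\sum_{j=0}^J\langle\psi_j(z),\theta_j(z)\rangle\Big|\lesssim b(z),$$
where the Hilbert-space vector $\theta_j$ is constant on level-$j$ cells and $|\theta_j|\lesssim2^{-j\nu}$.

For a level-$j$ block $I$, put $M_I=\int_Ie\,\psi_j\,d\rho$, and let $A_j=\sum_I|M_I|$. Then
$$\|e1_U\|^2\lesssim x+\beta\|e\|+\sum_{j=0}^J2^{-j\nu}A_j.\tag{9}$$

*Step 3: bounding $A_j$.* Condition on the first sample and discard blocks of measure zero. Let $\rho_I=\rho(I)$, and let $n_I$ count the second-sample points in $I$. Define
$$o_I=\mathbb P(n_I\ge1),\qquad v_I=\mathbb E[n_I^{-1};\,n_I\ge1],\qquad\Psi=\sum_I\frac{o_I|M_I|^2}{\rho_I}.$$
The binomial law gives $o_I\ge\frac12\min\{1,n\rho_I\}$ and $v_I\le\min\{n\rho_I,\ 2/(n\rho_I)\}$. In particular $v_I\le4o_I/(n\rho_I)$.

The variable $\langle e,w_j\rangle_\rho=\sum_I\langle M_I,\hat M_I\rangle$ has mean $\Psi$. To bound its variance, condition on which block, if any, contains each sample point.

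- The expected conditional variance is at most $\sum_Iv_I|M_I|^2\le4\Psi/n$.
- The conditional mean is $\sum_I1\{n_I\ge1\}|M_I|^2/\rho_I$. These indicators have nonpositive covariances, and $|M_I|\le\rho_I$. So the variance of the conditional mean is at most $\Psi\max_I\rho_I(1-\rho_I)^n\le\Psi/n$.

State densities are at most $L$, so $\rho_I\le L/m_j$. Hence
$$\mathbb E\|w_j\|^2\le\Psi+\sum_I\rho_Iv_I\lesssim\Psi+\min\{m_j/n,\ n/m_j\}.$$
Chebyshev's and Markov's inequalities and (7) now give
$$\Psi\lesssim\sqrt{\Psi/n}+\tau\sqrt{\Psi+\min\{m_j/n,\ n/m_j\}}.$$
Since $\tau\ge n^{-1/2}$, this yields $\Psi\lesssim\tau^2+\tau\sqrt{\min\{m_j/n,\ n/m_j\}}$. By Cauchy–Schwarz,
$$A_j^2\le\Psi\sum_I\rho_I/o_I\lesssim\Psi\,\big(\rho(U)+m_j/n\big).$$

If $m_j\le n$, the last factor is $\lesssim\min\{1,N/n\}$. If $m_j>n$, then $A_j^2\lesssim\tau^2m_j/n+\tau\sqrt{m_j/n}\lesssim\tau\sqrt{m_j/n}$, because $m_j\lesssim N$ and $x\le1$. In both cases,
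$$A_j^2\lesssim\min\{1,N/n\}\Big(\tau^2+\tau\sqrt{m_j/n}\Big).\tag{10}$$

*Step 4: summing over scales.* The function $r\mapsto r^{4\nu}m_G(r)$ is convex in $\log r$, so on $[\delta,1]$ it is largest at an endpoint. By Lemma 1,
$$2^{-2j\nu}\sqrt{m_j}\lesssim1+\delta^{2\nu}\sqrt N.$$
Substitute this in (10) and use $n^{-1/2}\le\tau$:
$$2^{-2j\nu}A_j^2\lesssim\frac Nn\Big(\tau^2+\frac\tau{\sqrt n}\Big)+\delta^{2\nu}x\lesssim x^2+\delta^{2\nu}x.$$
Thus $2^{-j\nu}A_j\lesssim x+\beta^2$. Adding (8) and (9) gives
$$\|e\|^2\lesssim(\tau+\beta)\|e\|+\tau\beta+\beta^2+x,$$
which implies $\|e\|^2\lesssim\beta^2+\tau^2+x$. ∎

## D Proof of Proposition 2

For (a), the trajectory law of any allowed policy has density at most $K^H$ with respect to that of the uniform allowed policy.

We now prove (b). Maxima, averages and uniform choices of actions range over allowed actions. Write $P_hv(z)=\int v\,p_h(\cdot\mid z)\,d\mu$.

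**Goals.** Fix an integer $k$, and put $u=T^{-1/k}$ and $\omega=(u/(2H))^{1/k}$. Partition $\mathcal S$ by coarse cubes with $L\,\mathrm{diam}^\alpha\le\omega$. A *goal* is a triple consisting of a step, a coarse cube and an action. There are $M\lesssim T^{d/(\alpha k^2)}$ goals.

Put $\epsilon_0=u/(2HM)$, and refine the partition into fine cubes with $L\,\mathrm{diam}^\alpha\le\epsilon_0/(4H)$. A *site* is a triple consisting of a step, a fine cube and an action. It is *known* once it has been visited $n_0$ times in this call of Cover. Let $\hat P$ be the empirical law of its first $n_0$ successors.

Consider the functions $v(s)=\max_aQ(s,a)$, where $Q$ takes values in $[0,1]$ and is constant on sites. By Azuma's inequality and a net over $Q$, some $n_0\lesssim T^{O(1/k)}$ ensures the following except with probability $(HT)^{-4}$:
$$|\hat Pv-P_hv(z)|\le\epsilon_0/(2H)$$
for every known site, every $z$ in it, and every such $v$.

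Fix the current set of known sites, and kill a trajectory after it visits an unknown one. Let $\tilde P_h=1_{\rm known}P_h$, and let $\tilde{\mathbb E}$ denote expectation for the killed process.

For a goal $y$, run value iteration with $\hat P$ to maximize the probability of reaching a known pair in $y$. Its Bellman errors are at most $\epsilon_0/(2H)$, so the greedy policy is $\epsilon_0$-optimal from every starting pair. Let $\sigma_y$ follow that policy up to and including the step of $y$, and act uniformly afterwards.

**One goal.** We claim that, for every starting pair $z$ at step $h$, every $l\ge h$, every allowed $\pi$ and every $g:\mathcal Z\to[0,1]$,
$$\tilde{\mathbb E}^\pi_z\,g(z_l)\le K^k\sum_y\tilde{\mathbb E}_z^{\sigma_y}g(z_l)+u/H.\tag{11}$$

This is clear for $l=h$. Otherwise put $g_0=g$ and, for $i\ge1$,
$$F_i=\tilde P_{l-i}\max_ag_{i-1},\qquad g_i=F_i-\underline F_i.$$
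Here $\underline F_i$ is zero on unknown pairs. On a known pair, it is the infimum of $F_i$ over the known pairs of the same goal. By induction, $0\le g_i\le\omega^i$, and $F_i$ is at most $K^i$ times the value of $g(z_l)$ under uniform play.

Since $\underline F_i\le1$ is constant on the known part of each goal, $\epsilon_0$-optimality gives, for $l-i>h$,
$$\tilde{\mathbb E}_z^\pi g_{i-1}(z_{l-i+1})\le\tilde{\m_{}\mathbb E}_z^\pi F_i(z_{l-i})\le\sum_{y\text{ at step }l-i}\Big(K^i\,\tilde{\mathbb E}_z^{\sigma_y}g(z_l)+\epsilon_0\Big)+\tilde{\mathbb E}_z^\pi g_i(z_{l-i}).$$
Iterate up to $i=k$, which leaves a remainder of at most $\omega^k$. If $l-i=h$ occurs for some $i\le k$, stop there and use $F_i(z)\le K^i\,\tilde{\mathbb E}_z^{\sigma_y}g(z_l)$ for a goal $y$ at step $h$. Each goal appears at most once, and $M\epsilon_0+\omega^k=u/H$. This proves (11).

**Chaining goals.** Define mixtures of Markov policies as follows. Let $\rho^0$ be uniform play. To draw from $\rho^{j+1}$, choose a goal $y$ and a step $l\in\{0,\dots,H-1\}$ uniformly. Follow $\sigma_y$ through step $l$, act uniformly at step $l+1$, and then follow an independent draw from $\rho^j$.

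Fix a target step $t$ and a function $f:\mathcal Z\to[0,1]$. For a pair $z$ at step $h\le t$, put
$$W_h(z)=\sup_{\pi\text{ allowed}}\tilde{\mathbb E}_z^\pi f(z_t),\qquad Y_h^j(z)=\tilde{\mathbb E}_z^{\rho^j}f(z_t).$$
With $\Lambda_0=2HMK^{k+1}$, we prove by induction on $j$ that
$$W_h\le\Lambda_0^jY_h^j+u^j\qquad\text{for all }h\le t.\tag{12}$$

The case $j=0$ is trivial. Assume (12) for $j$, and define
$$D_l=(W_l-\Lambda_0^jY_l^j)_+,\qquad \bar g_l=\min\Big\{u^j,\ K\Lambda_0^j\,\tilde P_l\,\mathrm{avg}_aY_{l+1}^j\Big\}.$$
Then $D_t=0$ and $D_l\le u^j$. Since $D_l\le W_l=\tilde P_l\max_aW_{l+1}$, we get
$$D_l\le\bar g_l+\tilde P_l\max_aD_{l+1}.$$
Unroll this recursion and apply (11) to each $\bar g_l/u^j$:
$$D_h(z)\le K^k\sum_{l=h}^{t-1}\sum_y\tilde{\mathbb E}_z^{\sigma_y}\bar g_l(z_l)+u^{j+1}\le HMK^{k+1}\Lambda_0^j\,Y_h^{j+1}(z)+u^{j+1}.$$
The last step uses the definition of $\rho^{j+1}$. The choice $l=0$ in that definition also gives $Y_h^j\le HY_h^{j+1}$. Hence (12) holds for $j+1$.

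Let $\rho$ take a uniform first action and then follow $\rho^k$. Apply (12) with $j=k$ to $f$, and to the indicator of the unknown sites at each step. For every allowed $\pi$, this gives
$$\mathbb E^\pi f(z_t)\le K\Lambda_0^k\Big(\mathbb E^\rho f(z_t)+\mathbb P^\rho(\text{an unknown site is visited})\Big)+\frac{H+1}T.\tag{13}$$

**The procedure.** Let $n_1\lesssim T^{O(1/k)}$ be one more than the number of sites. Play $n_1$ rounds of $\lfloor n/n_1\rfloor$ episodes, rebuilding $\rho$ before each round. In some round no site becomes known. Return the policy of that round.

Fewer than $n_0n_1$ episodes of that round visit an unknown site. By a Chernoff bound and a union bound over rounds, the probability in (13) is $\lesssim n_0n_1^2/n$, except with probability $(HT)^{-4}$. Also $\Lambda_0^k\lesssim T^{d/(\alpha k)}$.

Thus (2) holds with $\Lambda=T^{O(1/k)}$, where the constant in the exponent depends only on $d$ and $\alpha$. If $n<n_1$, then (2) is trivial and any allowed policy will do. Choose $k$ large enough in terms of $c$. ∎

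## E Proof of Theorem 1

Fix $G$ and $\delta$, and put $\varepsilon_n^\star=\beta+\sqrt{N/n}$. Every phase that starts has $n\le2T$. For the analysis, let the last phase run to completion, which can only increase the regret.

There are $O(H\log^3T)$ subroutine calls, so their failure events contribute $\lesssim1$ to the regret. Assume from now on that all their guarantees hold.

**The algorithm never explores too much.** Consider one attempt in phase $n$, that is, one pass through steps 1–4. Let $e_h=\mathcal B_hV'_{h+1}-Q_h'$. The mixture $\rho$ gives $\rho_\Delta$ weight at least $\varepsilon/(2\Delta)$. By Lemma 2 and Proposition 1,
$$\hat\tau_{h,\Delta}^2\lesssim\|e_h\|_{\rho_\Delta}^2+\frac1{n_\Delta}\lesssim\frac\Delta\varepsilon(\varepsilon_n^\star)^2.$$
So the attempt is accepted once $\varepsilon/\varepsilon_n^\star$ exceeds the square root of the hidden factor. The first attempt has $\varepsilon\le2\varepsilon_n^\star$. Hence every attempt satisfies
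$$\varepsilon\lesssim\varepsilon_n^\star.\tag{14}$$

**An accepted estimate is accurate enough.** Since $\varepsilon\ge n^{-1/2}$, we have $1/n_\Delta\le\varepsilon\Delta$. In the accepted attempt, Proposition 1 therefore applies with $\tau\le2\sqrt{\varepsilon\Delta}$. Using (14),
$$\|e_h\|_{\rho_\Delta}^2\lesssim\beta^2+\varepsilon\Delta+\Delta\sqrt{N/n}\lesssim\beta^2+\Delta\varepsilon_n^\star.$$
By (2), every policy allowed at level $\Delta$ satisfies
$$\mathbb E^\pi e_h(z_h)^2\lesssim\Lambda(\beta^2+\Delta\varepsilon_n^\star).\tag{15}$$

Now let $\pi$ be arbitrary. Using the estimate held at the start of the phase, define
$$\mathrm{gap}(\pi)=\mathbb E^\pi\sum_h\big(V_h(s_h)-Q_h(z_h)\big).$$
Let $\tilde\Delta$ be the least level at which the whole trajectory is allowed. Then $\mathbb E^\pi\tilde\Delta\le\varepsilon+2\,\mathrm{gap}(\pi)$.

On the event $\{\tilde\Delta=\Delta\}$, the trajectory agrees with that of a policy allowed at level $\Delta$, namely one that follows $\pi$ until $\pi$ proposes a forbidden action. Cauchy–Schwarz and (15) give
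$$\sum_h\mathbb E^\pi|e_h(z_h)|\lesssim\sum_\Delta\sqrt{\mathbb P^\pi(\tilde\Delta=\Delta)\,\Lambda(\beta^2+\Delta\varepsilon_n^\star)}\lesssim\sqrt\Lambda\,\beta+\sqrt{\Lambda\varepsilon_n^\star\,\mathbb E^\pi\tilde\Delta}.$$
By the arithmetic–geometric mean inequality and (14), there is a factor $1\le C_1\lesssim1$ such that
$$\sum_h\mathbb E^\pi|e_h(z_h)|\le\frac{\mathrm{gap}(\pi)}{16}+C_1\Lambda\varepsilon_n^\star.\tag{16}$$

**Estimated gaps track true regret.** Put $\mathrm{reg}(\pi)=V^\star-V^\pi$ and $b_n=16C_1\Lambda\varepsilon_n^\star$. We claim that, at the start of phase $n$, every policy satisfies
$$\mathrm{gap}(\pi)\le2\,\mathrm{reg}(\pi)+b_n,\qquad\mathrm{reg}(\pi)\le2\,\mathrm{gap}(\pi)+b_n.\tag{17}$$

For $n=1$, all gaps vanish and $b_1\ge1$. Suppose (17) holds for $n$. Let $\mathrm{gap}'$ refer to the accepted estimate $Q'$, and put $o=\mathbb EV_1'(s_1)-V^\star$. Telescoping gives
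$$o+\mathrm{reg}(\pi)=\mathrm{gap}'(\pi)-\sum_h\mathbb E^\pi e_h(z_h).$$
By (16) and (17),
$$|o+\mathrm{reg}(\pi)-\mathrm{gap}'(\pi)|\le\frac{\mathrm{reg}(\pi)}8+\frac{b_n}8.$$

Taking $\pi$ optimal shows $o\ge-b_n/8$. Taking $\pi$ greedy for $Q'$ shows $o\le b_n/8$. Therefore
$$|\mathrm{reg}(\pi)-\mathrm{gap}'(\pi)|\le\frac{\mathrm{reg}(\pi)}8+\frac{b_n}4.$$
Since $b_n\le2b_{2n}$, this implies (17) for $2n$.

**Summing the regret.** By (17), a policy allowed at level $\Delta$ has regret at most $2H\Delta+b_n$. In one attempt, the total weight placed on level $\Delta$ over all episodes is $\lesssim n\varepsilon/\Delta$. By (14), the attempt costs
$$\lesssim n\varepsilon+nb_n\lesssim\Lambda n\varepsilon_n^\star.$$
There are $O(\log T)$ attempts per phase. Summing over phases gives
$$\mathcal R(T)\lesssim\Lambda\Big(T\delta^\nu+\sqrt{m_G(\delta)\,T}+\eta_GT\Big).$$

If $G$ is infinite, choose $\delta$ within a factor two of $T^{-1/(2\nu+q)}$. If $G$ is finite, choose it within a factor two of
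$$\max\Big\{T^{-1/(2\nu+d-1)},\ (|G|T)^{-1/(2\nu+d)}\Big\}.$$
Both choices are possible with $J\le\bar J$, and both give $\mathcal R(T)\lesssim\Lambda(\Phi_G(T)+\eta_GT)$. The algorithm and the hidden factor do not depend on $G$, so we may take the infimum. ∎

## F Proof of Theorem 2

In this proof, constants depend only on $d$ and $\nu$, and on $G$ when it is infinite. Let $m=\delta^{-q}$ if $G$ is infinite and $m=\delta^{-d}/|G|$ if it is finite. Choose $\delta$ so that $T\delta^{2\nu}=m$. For large $T$, we then have $T\delta^\nu\ge\Phi_G(T)/2$.

**Tubes.** For small $\delta$, there is a set $\mathcal S_0\subset B(0,1/2)$, with measure bounded below, such that every $x\in\mathcal S_0$ has two properties:

1. Every $g\in G$ with $|gx-x|\le2\delta$ fixes all actions.
2. The tube $G\cdot B(x,\delta)$ has measure $O(1/m)$.

If $G$ is finite, the hypothesis makes its action on states faithful. Take the points that every nonidentity element moves by more than $2\delta$. As $\delta\to0$, they fill $B(0,1/2)$ up to a null set.

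If $G$ is infinite, rescale the state in the hypothesis so that it lies in $B(0,1/4)$. By compactness, property 1 holds on a neighbourhood of it for small $\delta$. By the principal orbit theorem (Bredon, 1972), the principal orbits fill an open dense set and are the fibres of a smooth bundle with $q$-dimensional base. Take a small closed ball of such points in that neighbourhood. Property 2 holds there.

Choose a maximal family of points $x_j\in\mathcal S_0$ whose orbits are more than $2\delta$ apart. The tubes $E_j=G\cdot B(x_j,\delta)$ are disjoint. Put $E_j'=G\cdot B(x_j,\delta/4)$.

The tubes of radius $2\delta$ cover $\mathcal S_0$. Each has measure $O(\mu(E_j'))$, as one sees by placing balls at a maximal $(\delta/2)$-separated subset of the orbit. So $\sum_j\mu(E_j')$ is bounded below.

**Invariant bumps.** Fix an action $a_0$ and an infinitely differentiable $\varphi:\mathbb R^d\to[0,1]$ that equals one on $B(0,1/2)$ and is supported in $B(0,1)$. Define
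$$\vartheta_j=\mathrm{Haar}\{g:|gx_j-x_j|\le2\delta\},\qquad f_j(s,a)=\frac1{\vartheta_j}\int_G\varphi\Big(\frac{gs-x_j}\delta\Big)1\{ga=a_0\}\,dg.$$
This function is $G$-invariant and vanishes for $s\notin E_j$.

If $gs$ and $g'\!s$ both lie in $B(x_j,\delta)$, then $g g'^{-1}$ moves $x_j$ by at most $2\delta$. So the contributing elements have Haar measure at most $\vartheta_j$, and by property 1 they permute actions identically. Hence $0\le f_j\le1$, and its derivatives of order $i$ are $O(\delta^{-i})$. At each $s\in E_j$ it can be nonzero only at one action $a_j(s)$.

For $s\in E_j'$,
$$f_j(s,a_j(s))\ge\vartheta_j^{-1}\,\mathrm{Haar}\{g:|gx_j-x_j|\le\delta/4\}.$$
This is bounded below, because the part of the orbit in $B(x_j,2\delta)$ is covered by boundedly many balls of radius $\delta/4$ centred on the orbit, all of equal orbit measure.

**Hard instances.** Let the initial law and all transitions be $\mu$. Let the rewards after step 1 be zero. At step 1, use Bernoulli rewards with mean
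$$\frac12+A\sum_j\omega_jf_j,\qquad\omega_j\in\{-1,1\},\qquad A\le c_1\delta^\nu.$$
For a small constant $c_1$, these MDPs satisfy Assumption 1. Use Taylor's theorem on balls of radius below $\delta$, and the constant $1/2$ on larger balls.

Draw the signs independently and uniformly. Flipping $\omega_j$ changes the law of the history by a Kullback–Leibler divergence of $O(TA^2\mu(E_j))=O(c_1^2)$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$.

Each initial state is independent of the past. When it lies in $E_j'$, the learner therefore makes the wrong decision about playing $a_j(s)$ with probability at least $1/4$, and then loses a constant multiple of $A$. The average regret is thus at least a constant multiple of $TA$.

Taking $A=c_1\delta^\nu$ gives exactly symmetric instances with regret $\Omega(\Phi_G(T))$.

Finally, repeat the construction for the trivial group, with $\delta=T^{-1/(2\nu+d)}$ and $A=\min\{\eta,c_1\delta^\nu\}$. These instances are within $\eta$ of the MDP with constant first reward $1/2$, which is $G$-symmetric, so $\eta_G\le\eta$. Their regret is
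$$\Omega\big(\min\{\eta T,\ T^{(\nu+d)/(2\nu+d)}\}\big).$$
The larger of the two lower bounds proves the theorem. ∎
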